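\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dGL}{\ensuremath{\mathsf{dGL}}\xspace}
\newcommand{\dGLt}{\ensuremath{\mathsf{dGL}_3}\xspace}
\newcommand{\dSL}{\ensuremath{\mathsf{dSL}_n}\xspace}
\newcommand{\mo}[1]{\langle\![#1]\!\rangle}
\newcommand{\an}[1]{\langle #1\rangle}
\newcommand{\st}[1]{\lceil #1\rceil}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\at}{\mathrm{at}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Cnt}{\mathrm{Cnt}}
\newcommand{\Run}{\mathrm{Run}}
\newcommand{\tow}{\mathrm{tower}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

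\title{Differential Strategy Logic for $n$-Player Hybrid Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Butte and Platzer reduced the question of which coalitions can win a three-player hybrid game to two-player differential game logic \dGL, and obtained a relatively complete calculus. This paper extends both results to any finite number of players and to all monadic second-order properties of the game tree. The games remain turn-based with perfect information, goals are qualitative, and strategies are pure and may depend on the history. The resulting \emph{differential strategy logic} \dSL has arbitrarily nested strategy quantifiers. It expresses Nash equilibria, subgame-perfect equilibria, and stability against coalitions that form during play. Every \dSL formula has a computable \dGL equivalent. A calculus that uses a decidable theory of trees is proved sound and complete relative to any differentially expressive logic. Two further results mark the limits of the reduction. No translation into \dGL has elementary size. If quantifiers over positional strategies are added, then for $n\ge2$ no translation exists, and no effective sound calculus is complete relative to \dGL.
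\end{abstract}

\section{Introduction}

Vehicles, robots and other cyber-physical systems often share their environment with agents that have goals of their own. Treating all of these agents as adversaries is safe but rejects many reasonable designs. Butte and Platzer \cite{BP26} therefore introduced the logic \dGLt for hybrid games with three players who can form coalitions. Their main theorem is that \dGLt reduces to two-player differential game logic \dGL \cite{P15} and has a sound calculus that is complete relative to any differentially expressive logic. They leave $n$ players as future work.

The number of players is only one restriction of that theorem. Each modality of \dGLt asks whether a coalition, which stays the same throughout the game, can win against all behavior of the remaining players. Once the coalition is chosen, this is a two-player question. Many questions about multi-agent systems have another form. Does every equilibrium avoid a collision? Is there an agreement that no group of players wants to break at any point of the game? Is one controller at least as good as another against every environment? These questions hold some strategies fixed while others vary, and they compare the resulting plays. Grouping the players into two teams does not answer them.

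This paper proves that reduction and completeness nevertheless extend to such questions. The logic \dSL has a modality $\mo{\alpha}\pi$, where $\alpha$ is an $n$-player hybrid game and $\pi$ is any monadic second-order (MSO) property of its game tree. The nodes of the tree are labeled by formulas about their states. Pure history-dependent strategies are sets of nodes, so they can be quantified freely. The main results (Theorems~\ref{thm:equiv} and~\ref{thm:complete}) show, for expressive power and for relative provability, that
\[
\text{two-player hybrid games}=n\text{-player hybrid games with strategy quantifiers}.
\]
The logic \dGLt corresponds to $n=3$ and one fixed pattern of formulas $\pi$. The oracle for \dSL has to meet only the requirements that \dGL already imposes.

Two lower bounds complement this result. First, there are \dSL formulas of size $O(k^2)$ for which the number of loops in any equivalent \dGL formula is at least about a tower of exponentials of height $k$ (Theorem~\ref{thm:succ}). The translation of \dGLt, by contrast, is at most exponential. Second, access to the history is essential. With quantifiers over positional strategies, both reduction and relative completeness fail, already for two players and games without loops (Theorem~\ref{thm:pos}).

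Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} states the known results that are used. Section~\ref{sec:logic} defines \dSL. Section~\ref{sec:prop} establishes the reduction and its limits. Section~\ref{sec:calc} gives the calculus and proves relative completeness. Proofs omitted from the main text are in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{General}
Walukiewicz \cite{W02} characterized MSO on trees of arbitrary branching degree by automata, and Janin and Lenzi \cite{JL01} phrased his result in terms of the counting $\mu$-calculus. This theorem is what eliminates the strategy quantifiers here. The size bound combines the encoding of large numbers by shallow trees \cite{FG06,DGKS07} with a diagonal argument of the kind used for fixpoint alternation hierarchies \cite{Br98}. Small-model arguments do not give this bound, since \dGL has the arithmetic of the reals and integers at its disposal.

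\paragraph{1-Player Games}
Differential dynamic logic has a relatively complete calculus for hybrid systems \cite{P08}. All choices in a hybrid system belong to one agent.

\paragraph{2-Player Games}
Platzer \cite{P15} proved relative completeness of \dGL. His theorem is used below, as is his method of proving least fixpoints with a fresh predicate symbol. Berwanger \cite{B03} expressed parity games in propositional game logic. Abou El Wafa and Platzer \cite{AP25} proved that first-order game logic and the first-order $\mu$-calculus are equivalent, also with differential equations. Lemma~\ref{lem:parity} is a version of these results and is not claimed as new. Semi-competitive \dGL \cite{BP25} gives two players individual goals and builds one particular mode of cooperation into its semantics.

\paragraph{3-Player Games}
The closest work is \dGLt \cite{BP26}. Its game syntax, its treatment of failed tests, its translation $\alpha^{-c}$ and its filling station example are adopted here. None of the logics for hybrid games mentioned so far has variables for strategies.

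\paragraph{$n$-Player Games}
Strategy logic \cite{CHP10,MMPV14} quantifies over strategies and expresses equilibria of discrete games. Laroussinie and Markey \cite{LM14,LM15} represent strategies by quantified labelings of the computation tree, and \dSL does the same. The model-checking algorithms in these papers concern finite game graphs. Hybrid games have uncountably many states and moves and an undecidable winning problem, so the present paper aims at a translation and a relatively complete calculus.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Differential game logic}
The games and formulas of \dGL \cite{P15} are
\begin{align*}
\gamma,\delta&::=x:=e\mid x'=f(x)\,\&\,Q\mid\ ?Q\mid\gamma\cup\delta\mid\gamma;\delta\mid\gamma^*\mid\gamma^d,\\
P,Q&::=p(e_1,\dots,e_k)\mid e\ge\tilde e\mid\neg P\mid P\wedge Q\mid\exists x\,P\mid\an{\gamma}P.
\end{align*}
Terms are polynomials with rational coefficients, and differential equations may be systems. A state assigns reals to the variables, and $\s$ is the set of states. An interpretation assigns relations on $\R$ to the predicate symbols $p$. Validity and equivalence refer to all states and interpretations.

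Write $[\![P]\!]$ for the set of states satisfying $P$. Then $[\![\an\gamma P]\!]=\varsigma_\gamma([\![P]\!])$, where $\varsigma_\gamma(Z)$ is Angel's winning region. For assignments, differential equations and tests, it consists of the states from which some execution ends in $Z$. The other cases are
\begin{align*}
\varsigma_{\gamma\cup\delta}(Z)&=\varsigma_\gamma(Z)\cup\varsigma_\delta(Z),&
\varsigma_{\gamma;\delta}(Z)&=\varsigma_\gamma(\varsigma_\delta(Z)),\\
\varsigma_{\gamma^d}(Z)&=\s\setminus\varsigma_\gamma(\s\setminus Z),&
\varsigma_{\gamma^*}(Z)&=\textstyle\bigcap\{Y\mid Z\cup\varsigma_\gamma(Y)\subseteq Y\}.
\end{align*}
A logic $L$ closed under first-order connectives is \emph{differentially expressive} if every \dGL formula has an equivalent in $L$, and these equivalences are provable for the modalities of differential equations. The logic \dGL itself is an example.

\begin{fact}[{\cite[Theorem 4.5]{P15}}]\label{fact:dgl}
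The \dGL calculus is sound. If $L$ is differentially expressive, it proves every valid \dGL formula from $L$ tautologies.
\end{fact}

\paragraph{Games with several players}
Fix the players $N=\{1,\dots,n\}$. As in \cite{BP26}, an index $i\in N$ names the player in control:
\[
\alpha,\beta::=x:=e\mid\{x'=f(x)\,\&\,Q\}_i\mid\ ?_iQ\mid\alpha\cup_i\beta\mid\alpha;\beta\mid\alpha^{*i}.
\]
The tests and evolution domains $Q$ are the \emph{constraints} of the game. The game $y:=*_i$ abbreviates $\{y'=1\}_i;\{y'=-1\}_i$, componentwise for vectors.

For a coalition $c\subseteq N$, the two-player game $\alpha^{-c}$ is obtained recursively. Indices in $c$ are dropped. A construct with any other index becomes Demon's version, namely $(x'=f(x)\,\&\,Q)^d$, $(?Q)^d$, $(\gamma^d\cup\delta^d)^d$ or $((\gamma^d)^*)^d$. Butte and Platzer show that their modality for a single coalition $c$ means $\an{\alpha^{-c}}P$, and that their other operators reduce to this modality and first-order connectives.

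\paragraph{Logic on trees}
In a tree, every node is reached from the root by a unique finite path. The children of a node are unordered and may be uncountably many. Nodes are labeled by sets of letters $q$. \emph{Tree formulas} are
\[
\pi,\psi::=q\mid X\mid\neg\pi\mid\pi\wedge\psi\mid\nx_k\pi\mid\mu X.\pi\mid\exists X\,\pi\qquad(k\ge1).
\]
The variable $X$ ranges over sets of nodes. The formula $\nx_k\pi$ holds at a node if at least $k$ of its children satisfy $\pi$, and $\nx$ means $\nx_1$. The formula $\mu X.\pi$, with $X$ positive in $\pi$, denotes the least fixpoint. Formulas without $\exists X$ are \emph{quantifier-free}; they form the counting $\mu$-calculus. Truth at a node depends only on the subtree at that node.

Tree formulas are MSO-definable. Conversely, MSO formulas can be used as abbreviations of linear size \cite{LM14}. Let $\mathsf{EF}\pi=\mu Y.(\pi\vee\nx Y)$ and $\mathsf{AG}\pi=\neg\mathsf{EF}\neg\pi$. A node variable becomes a set variable $A$ restricted to singletons by $\mathsf{EF}A\wedge\forall Z\,(\mathsf{EF}(A\wedge Z)\to\mathsf{AG}(A\to Z))$. Membership, labels and the child relation become $\mathsf{EF}(A\wedge X)$, $\mathsf{EF}(A\wedge q)$ and $\mathsf{EF}(A\wedge\nx B)$.

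\begin{fact}[\cite{W02,JL01}; see also \cite{CFVZ20} and Appendix~\ref{app:count}]\label{fact:mso}
From a closed tree formula one can compute a closed quantifier-free tree formula over the same letters that is equivalent to it on all trees.
\end{fact}

A \emph{tree tautology} is a closed tree formula that holds in all labeled trees. Tree tautologies are decidable by Fact~\ref{fact:mso} and the decidability of the counting $\mu$-calculus \cite{KSV02}.

\paragraph{Parity games}
In a parity game, the players Even and Odd move along the edges of a graph whose vertices have an owner and a priority. A player who cannot move loses. Even wins an infinite play if the largest priority seen infinitely often is even.

The \emph{evaluation game} of a modal $\mu$-calculus formula in negation normal form is played on pairs of a subformula and a vertex of a transition system. Even resolves disjunctions and diamonds, and Odd resolves conjunctions and boxes. Literals end the play according to their truth, and fixpoints are unfolded. A variable has priority $2h$ if it is bound by $\nu$ and $2h+1$ if it is bound by $\mu$. Here $h$ is the largest number of fixpoint operators on a branch of the syntax tree of its binding formula. All other priorities are $0$.

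\begin{fact}[\cite{EJ91}; see {\cite[Section 2.3]{CFVZ20}}]\label{fact:eval}
In any transition system, a closed formula $\varphi$ of the modal $\mu$-calculus holds at $v$ if and only if Even wins the evaluation game from $(\varphi,v)$.
\end{fact}

\section{Differential Strategy Logic}\label{sec:logic}

\subsection{Syntax}

State formulas describe states, and game formulas describe nodes of a game tree. A \emph{continuation} $\kappa=\alpha_1\cdots\alpha_m$ is a finite list of games that remain to be played. The empty list is $\eps$, and a game is identified with a list of length one.

\begin{definition}[Syntax]
The \emph{state formulas} of \dSL are
\[
P,Q::=p(e_1,\dots,e_k)\mid e\ge\tilde e\mid\neg P\mid P\wedge Q\mid\exists x\,P\mid\an\gamma P\mid\mo\kappa\pi.
\]
Here $\gamma$ is a \dGL game, $\kappa$ is a continuation whose constraints are state formulas, and $\pi$ is a closed game formula. A \emph{game formula} is a tree formula whose letters have the form $\st P$ for a state formula $P$, or $\at(\lambda)$ for a continuation $\lambda$.
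\end{definition}

Arithmetic is thus evaluated at one node at a time. Real parameters shared by different nodes can be quantified in front of the modality.

\subsection{Semantics}

A \emph{position} is a pair $(\kappa,\omega)$ of a continuation and a state. Table~\ref{tab:moves} lists the moves, each of which is named by a real number.

\begin{table}[ht]
\centering
\caption{Moves in state $\omega$. Here $\varphi$ is the solution of $x'=f(x)$ starting in $\omega$.}\label{tab:moves}
\smallskip
\begin{tabular}{|l|c|p{0.56\textwidth}|}
\hline
\textbf{Continuation}&\textbf{Owner}&\textbf{Moves}\\\hline
$\eps$&--&none\\
$(x:=e)\cdot\kappa$&--&$0$ to $(\kappa,\omega')$, where $\omega'$ is $\omega$ with $x$ set to the value of $e$\\
$(\alpha;\beta)\cdot\kappa$&--&$0$ to $(\alpha\cdot\beta\cdot\kappa,\omega)$\\
$?_iQ\cdot\kappa$&$i$&$0$ to $(\kappa,\omega)$ if $\omega\models Q$, otherwise none\\
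$(\alpha\cup_i\beta)\cdot\kappa$&$i$&$0$ to $(\alpha\cdot\kappa,\omega)$ and $1$ to $(\beta\cdot\kappa,\omega)$\\
$\alpha^{*i}\cdot\kappa$&$i$&$0$ to $(\kappa,\omega)$ and $1$ to $(\alpha\cdot\alpha^{*i}\cdot\kappa,\omega)$\\
$\{x'=f(x)\,\&\,Q\}_i\cdot\kappa$&$i$&$r$ to $(\kappa,\varphi(r))$, for each $r\ge0$ such that $\varphi$ exists and satisfies $Q$ on $[0,r]$\\\hline
\end{tabular}
\end{table}

\begin{definition}[Semantics]
The nodes of the \emph{game tree} $T(\kappa,\omega)$ are the finite sequences of moves from $(\kappa,\omega)$. A node that leads to position $(\lambda,\nu)$ carries the letter $\at(\lambda)$ and all letters $\st P$ with $\nu\models P$. The formula $\mo\kappa\pi$ is true in $\omega$ if $\pi$ holds at the root of $T(\kappa,\omega)$. The other state formulas are interpreted as in \dGL.
\end{definition}

By induction, the truth of a state formula depends only on the variables occurring in it. The subtree at a node with position $(\lambda,\nu)$ is a copy of $T(\lambda,\nu)$. Hence, for closed $\pi$,
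\begin{equation}\label{eq:local}
\text{a node with position $(\lambda,\nu)$ satisfies $\pi$}\iff\nu\models\mo\lambda\pi.
\end{equation}

Let $\Cl(\kappa)$ be the least set of continuations that contains $\kappa$ and is closed under the successors in Table~\ref{tab:moves}, ignoring states and constraints. It is finite by induction on games, using
\[
\Cl(\alpha\cdot\kappa)=\{\lambda\cdot\kappa\mid\lambda\in\Cl(\alpha)\}\cup\Cl(\kappa),\qquad
\Cl(\alpha^{*i})=\{\lambda\cdot\alpha^{*i}\mid\lambda\in\Cl(\alpha)\}\cup\{\eps\}.
\]

For $\{x'=f(x)\,\&\,Q\}_i$ and fresh variables $s,t,u$, define
\begin{align*}
\mathrm{After}(t,P)&=\an{s:=0;\ (x'=f(x),s'=1)}(s=t\wedge P),\\
\Run(t,P)&=\mathrm{After}(t,P)\wedge\forall u\,(0\le u\le t\to\mathrm{After}(u,Q)).
\end{align*}
Solutions are unique, so $\Run(t,P)$ says that $t$ is a move and leads to a state satisfying $P$.

\subsection{Strategies and Equilibria}

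A \emph{play} from a node is a maximal path starting there. A play that ends at a node owned by $i$ is \emph{blamed on} $i$, who has violated a constraint. An infinite play is blamed on the owner of the outermost loop that is repeated forever.

This loop is well defined. Let $\ell$ be the least length of a continuation that occurs infinitely often. From some point on, no shorter continuation occurs, and the last $\ell-1$ entries never change. The entry before them either stays the same or is replaced by a proper subgame, so it is eventually constant. It is at the head of the list infinitely often, so it is a loop. Thus there is a unique shortest continuation that occurs infinitely often, and it begins with the loop in question.

A \emph{strategy} of $c\subseteq N$ is a set $X$ of nodes that contains exactly one child of each non-leaf node owned by a member of $c$, and all children of every other node. A play \emph{follows} $X$ if all its nodes after the first belong to $X$. Strategies of disjoint coalitions are combined by conjunction.

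For a given game these notions are MSO-definable, because its closure is finite. Write $\exists X{:}c\ \pi$ and $\forall X{:}c\ \pi$ for quantification over strategies of $c$. Let $W_c(X,P)$ say:
\begin{quote}
every play from the current node that follows $X$ ends at a node satisfying $\at(\eps)\wedge\st P$, or is blamed on a player outside $c$.
\end{quote}
Coalitional power is expressed by $\mathrm{Can}_c(P)=\exists X{:}c\ W_c(X,P)$.

Now let player $i$ have goal $P_i$ and strategy $X_i$. Put $G_i(X)=W_{\{i\}}(X,P_i)$ and $X_c=\bigwedge_{i\in c}X_i$. A profitable joint deviation of $c$ is described by
\[
\mathrm{Dev}_c=\exists Y{:}c\ \bigwedge_{i\in c}\bigl(G_i(Y\wedge X_{N\setminus c})\wedge\neg G_i(X_N)\bigr).
\]
The formulas
\[
\mathrm{NE}=\bigwedge_{i\in N}\neg\mathrm{Dev}_{\{i\}},\qquad
\mathsf{AG}\,\mathrm{NE},\qquad
\mathsf{AG}\bigwedge_{\emptyset\ne c\subseteq N}\neg\mathrm{Dev}_c
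\]
say that the profile is a Nash equilibrium, that it is subgame perfect, and that no coalition can profitably form after any history. The formula $\forall Y{:}(N\setminus\{i\})\,(G_i(X\wedge Y)\to G_i(X'\wedge Y))$ says that $X'$ is at least as good for $i$ as $X$. All of these can occur under further strategy quantifiers.

\begin{example}\label{ex:gas}
In the filling station game $\alpha=\{t_c'=1\}_2\cup_2\{t_m'=1\}_2$ of \cite{BP26}, the attendant (player 2) fills the tank of a car (player 1) or of a motorcycle (player 3). The customers have the goals $t_c=5$ and $t_m=5$. Give the attendant the goal $P_2=(t_c=5\vee t_m=5)$ of selling five liters. The customers cannot enforce $P_2$, even together. Nevertheless, one of them is served in every equilibrium:
\[
t_c=0\wedge t_m=0\to\mo\alpha\ \forall X_1{:}\{1\}\,\forall X_2{:}\{2\}\,\forall X_3{:}\{3\}\ \bigl(\mathrm{NE}\to G_2(X_N)\bigr).
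\]
\end{example}

\section{Important Properties}\label{sec:prop}

The first lemma is the expected agreement between strategies and winning regions. It identifies the modality of \dGLt with $\mo\alpha\mathrm{Can}_c(P)$.

\begin{lemma}[Coalitional power]\label{lem:adequacy}
If the constraints of $\alpha$ are \dGL formulas and $c\subseteq N$, then $\mo\alpha\mathrm{Can}_c(P)\leftrightarrow\an{\alpha^{-c}}P$ is valid.
\end{lemma}

\begin{lemma}[Parity games; cf.\ \cite{B03,AP25}]\label{lem:parity}
Suppose that the edges, owners and priorities of a parity game on $\R^m$ with priorities $0,\dots,d$ are given by \dGL formulas. Then one can compute a \dGL formula that defines Even's winning region.
\end{lemma}

The reduction to \dGL does not divide the $n$ players into teams. It constructs a new game in which two players dispute a claim about the original one.

\begin{theorem}[\dGL equivalence]\label{thm:equiv}
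From every \dSL state formula $P$ one can compute an equivalent \dGL formula $P^\flat$.
\end{theorem}

\begin{proof}
Use induction on state formulas. The translation commutes with the constructs of \dGL, so consider $\mo\kappa\pi$. The constraints of $\kappa$ and the formulas $P$ in the letters $\st P$ of $\pi$ have translations by induction. By Fact~\ref{fact:mso}, assume that $\pi$ is quantifier-free. Let $\bar x$ list the variables of $\kappa$ and $\pi$, and restrict states to $\bar x$.

Define a transition system with two kinds of vertices. The first kind are the positions $(\lambda,\nu)$ with $\lambda\in\Cl(\kappa)$, labeled as in the game tree. The second kind are the tuples $(\lambda,\nu,r_1,\dots,r_k)$, where $\nx_k$ occurs in $\pi$ and $r_1<\dots<r_k$ are moves at $(\lambda,\nu)$. Edges labeled $a_k$ lead from a position to its tuples of $k$ moves. Edges labeled $b$ lead from a tuple to the targets of its moves. Replacing each $\nx_k$ by $\an{a_k}[b]$ turns $\pi$ into a formula $\varphi$ of the ordinary modal $\mu$-calculus.

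Insert tuple vertices into $T(\kappa,\omega)$ in the same way. At the original nodes, $\an{a_k}[b]$ means exactly $\nx_k$, so $\varphi$ and $\pi$ agree there. Mapping nodes to their positions gives a bisimulation with the transition system above. Therefore $\omega\models\mo\kappa\pi$ if and only if $\varphi$ holds at $(\kappa,\omega)$. By Fact~\ref{fact:eval}, this means that Even wins the evaluation game from $(\varphi,(\kappa,\omega))$.

A vertex of the evaluation game consists of a subformula, an element of $\Cl(\kappa)$ and boundedly many reals. Number the finite components and pad with zeros to obtain points of some $\R^m$. Points that are not codes get no edges. Edges, owners and priorities are then defined by finite case distinctions over polynomial conditions, the translated letters and constraints, and formulas $\Run(r,\bar x=\bar y)$ with translated domains and fresh $\bar y$. All of these are \dGL formulas. Apply Lemma~\ref{lem:parity}, and precede the resulting formula by assignments that store the code of the initial vertex. Every step is effective.
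\end{proof}

This translation can be very large, and so is every other one. Let $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$. The size of a formula is its number of symbols, with each variable counted as one symbol.

\begin{theorem}[Succinctness]\label{thm:succ}
There are \dSL formulas $D_k$ of size $O(k^2)$, without predicate symbols, such that every \dGL formula equivalent to $D_k$ contains at least $(\tow(k)-1)/2$ loops.
\end{theorem}

Since \dGLt translates into \dGL with at most exponential growth, \dSL is also non-elementarily more succinct than \dGLt.

A strategy is \emph{positional} if it chooses the same move at any two nodes with the same position. Let $\dSL^{\mathrm{pos}}$ extend the game formulas by quantifiers over the positional strategies of a player. Positionality links different branches of the tree, and this destroys the reduction.

\begin{theorem}[Positional strategies]\label{thm:pos}
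Let $n\ge2$.
\begin{enumerate}
\item Some formula of $\dSL^{\mathrm{pos}}$ has no \dGL equivalent.
\item No sound calculus with a recursively enumerable set of axioms and finitary rule instances proves all valid formulas of $\dSL^{\mathrm{pos}}$ from the valid \dGL formulas.
\end{enumerate}
Both statements hold already for formulas about one fixed game without loops and without predicate symbols.
\end{theorem}

\section{Proof Calculus}\label{sec:calc}

The calculus contains the \dGL calculus for \dGL formulas. For all state formulas it has propositional tautologies, modus ponens, $\forall$-generalization, and the axioms and rules of Figure~\ref{fig:calc}. Provability from $L$ tautologies is written $\vdash_L$.

Axiom T is the only axiom that deals with strategy quantifiers. Its side condition is decidable. It treats all letters as independent, so it knows nothing about arithmetic or dynamics. The dynamics enter through one step axiom for each game construct. In these axioms, $\Cnt_k(P_1,\dots,P_m)$ is the propositional formula saying that at least $k$ of its arguments hold. It is $\bot$ if $k>m$.

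Fixpoints are handled with one state formula for each continuation. Let $K$ be a finite set of continuations that contains $\kappa$ and is closed under successors. For a family $R=(R_\lambda)_{\lambda\in K}$ of state formulas, put
\[
\widehat R=\bigvee_{\lambda\in K}\bigl(\at(\lambda)\wedge\st{R_\lambda}\bigr).
\]

\begin{figure}[ht]
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{ll}
\text{T}&\mo\kappa\pi\qquad(\pi\text{ a tree tautology})\\
\text{st}&\mo\kappa\st P\leftrightarrow P\\
\text{at}&\mo\kappa\at(\kappa),\qquad\neg\mo\kappa\at(\lambda)\quad(\lambda\ne\kappa)\\
\neg&\mo\kappa\neg\pi\leftrightarrow\neg\mo\kappa\pi\\
\wedge&\mo\kappa(\pi\wedge\psi)\leftrightarrow\mo\kappa\pi\wedge\mo\kappa\psi\\
\mo\eps&\neg\mo\eps\nx_k\pi\\
\mo{:=}&\mo{(x:=e)\cdot\kappa}\nx_k\pi\leftrightarrow\Cnt_k(\an{x:=e}\mo\kappa\pi)\\
\mo{;}&\mo{(\alpha;\beta)\cdot\kappa}\nx_k\pi\leftrightarrow\Cnt_k(\mo{\alpha\cdot\beta\cdot\kappa}\pi)\\
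\mo{?}&\mo{?_iQ\cdot\kappa}\nx_k\pi\leftrightarrow\Cnt_k(Q\wedge\mo\kappa\pi)\\
\mo{\cup}&\mo{(\alpha\cup_i\beta)\cdot\kappa}\nx_k\pi\leftrightarrow\Cnt_k(\mo{\alpha\cdot\kappa}\pi,\ \mo{\beta\cdot\kappa}\pi)\\
\mo{{}^*}&\mo{\alpha^{*i}\cdot\kappa}\nx_k\pi\leftrightarrow\Cnt_k(\mo\kappa\pi,\ \mo{\alpha\cdot\alpha^{*i}\cdot\kappa}\pi)\\
\mo{{}'}&\mo{\{x'=f(x)\,\&\,Q\}_i\cdot\kappa}\nx_k\pi\leftrightarrow\exists t_1{<}\cdots{<}t_k\ \bigwedge_{j=1}^k\Run(t_j,\mo\kappa\pi)\\
\mu&\mo\kappa\mu X.\pi\leftrightarrow\mo\kappa\pi[\widehat M/X]\qquad(M_\lambda=\mo\lambda\mu X.\pi)\\[6pt]
\text{FP}&\dfrac{\mo\lambda\pi[\widehat R/X]\to R_\lambda\quad\text{for all }\lambda\in K}{\mo\kappa\mu X.\pi\to R_\kappa}\\[12pt]
\text{M}&\dfrac{P\to Q}{\an\gamma P\to\an\gamma Q}\qquad\dfrac{P\to Q}{\exists x\,P\to\exists x\,Q}
\qquad\qquad\text{US}\quad\dfrac{P}{P[Q/p(\bar x)]}
\end{array}
\]
\caption{Proof calculus for \dSL. The variables $t_j$ are fresh. In US, $\bar x$ is a list of distinct variables that includes all variables of $Q$, and $p$ occurs in $P$ only as $p(\bar x)$ and never inside a game.}\label{fig:calc}
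\end{figure}

\begin{theorem}[Soundness]\label{thm:sound}
Every formula provable in the \dSL calculus from valid formulas is valid.
\end{theorem}

\begin{example}
Return to Example~\ref{ex:gas}. Let $o$ be the disjunction of the letters $\at(\lambda)$ for the continuations owned by player 2, and let
\[
\rho=o\wedge\nx\bigl(o\wedge\nx(\at(\eps)\wedge\neg\nx\top\wedge\st{P_2})\bigr).
\]
The other players own no continuation. In any tree satisfying $\rho$, player 2 can therefore win by choosing the two nodes that $\rho$ provides. Hence the implication from $\rho$ to the game formula of Example~\ref{ex:gas} is a tree tautology. By T it remains to prove $\mo\alpha\rho$. The step axioms reduce this to a \dGL formula equivalent to $\an{t_c'=1}P_2\vee\an{t_m'=1}P_2$, which follows from $t_c=0$.
\end{example}

For completeness, the equivalence of Theorem~\ref{thm:equiv} has to be established inside the calculus. Fix a differentially expressive logic $L$. Call $P$ \emph{reducible} if $\vdash_L P\leftrightarrow P'$ for some \dGL formula $P'$. Two observations are used repeatedly.
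\begin{enumerate}
\item[(A)] Reducible formulas are closed under $\neg$, $\wedge$, $\exists x$ and $\an\gamma$. This follows from propositional reasoning and M.
\item[(B)] A valid reducible formula is provable. Indeed, $P'$ is valid by soundness, so it is provable by Fact~\ref{fact:dgl}.
\end{enumerate}

\begin{lemma}[Provable reduction]\label{lem:red}
Let $\pi$ be closed and quantifier-free. Suppose that the constraints of $\kappa$ and all $P$ with a letter $\st P$ in $\pi$ are reducible. Then $\mo\kappa\pi$ is reducible.
\end{lemma}

\begin{proof}
Use induction on the number of $\mu$ operators in $\pi$ and then on its size, for all $\kappa$ at once. Letters count as atoms. The constraints of each $\lambda\in\Cl(\kappa)$ are among those of $\kappa$, so they are reducible.

Letters and Boolean connectives are handled by the axioms st, at, $\neg$ and $\wedge$. For $\pi=\nx_k\psi$, apply the step axiom for $\kappa$. It gives an equivalent formula that is built by the operations in (A) from \dGL formulas, constraints of $\kappa$, and formulas $\mo\lambda\psi$ with $\lambda\in\Cl(\kappa)$. The last of these are reducible by induction.

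Let $\pi=\mu X.\psi$. Put $K=\Cl(\kappa)$, $M_\lambda=\mo\lambda\pi$ and $A_\lambda=M_\lambda^\flat$. By Theorem~\ref{thm:equiv}, $A_\lambda$ is a \dGL formula semantically equivalent to $M_\lambda$. It suffices to derive both implications between $M_\kappa$ and $A_\kappa$.

\emph{From $M_\kappa$ to $A_\kappa$.} By \eqref{eq:local}, the formulas $\widehat A$ and $\pi$ hold at the same nodes of every tree $T(\lambda,\omega)$ with $\lambda\in K$. Since $\pi$ denotes a fixpoint, the formulas
\[
\mo\lambda\psi[\widehat A/X]\to A_\lambda\qquad(\lambda\in K)
\]
are valid. The formula $\psi[\widehat A/X]$ has fewer $\mu$ operators than $\pi$, and its new state formulas belong to \dGL. So these implications are reducible by induction and provable by (B). Rule FP gives $\vdash_L M_\kappa\to A_\kappa$.

\emph{From $A_\kappa$ to $M_\kappa$.} Let $\bar x$ list the variables of $\kappa$ and $\pi$. Choose fresh predicate symbols $p_\lambda$, put $R_\lambda=p_\lambda(\bar x)$, and consider
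\begin{equation}\label{eq:pre}
\bigwedge_{\lambda\in K}\forall\bar x\,\bigl(\mo\lambda\psi[\widehat R/X]\to R_\lambda\bigr)\ \to\ (A_\kappa\to R_\kappa).
\end{equation}
This formula is valid. To see this, suppose that its antecedent holds in $\omega$. The states in $T(\kappa,\omega)$ differ from $\omega$ only on $\bar x$. By \eqref{eq:local}, the nodes satisfying $\widehat R$ therefore form a pre-fixpoint of $\psi$, and so they include all nodes satisfying $\pi$. If $\omega\models A_\kappa$, the root is such a node, and hence $\omega\models R_\kappa$.

Formula \eqref{eq:pre} is reducible by induction and (A), so it is provable by (B). Use US to replace each $p_\lambda(\bar x)$ by $M_\lambda$. The side conditions hold by the choice of $\bar x$ and the freshness of $p_\lambda$. The result is
\[
\vdash_L\ \bigwedge_{\lambda\in K}\forall\bar x\,\bigl(\mo\lambda\psi[\widehat M/X]\to M_\lambda\bigr)\ \to\ (A_\kappa\to M_\kappa).
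\]
The antecedent follows from axiom $\mu$ by generalization. Hence $\vdash_L A_\kappa\to M_\kappa$.
\end{proof}

\begin{theorem}[Relative completeness]\label{thm:complete}
Let $n\ge1$ and let $L$ be differentially expressive for \dGL. A state formula $P$ of \dSL is valid if and only if $\vdash_L P$.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:sound}. For the other, it suffices by (B) to show that every state formula is reducible. Use structural induction. By (A), only $\mo\kappa\pi$ needs an argument. Fact~\ref{fact:mso} gives a closed quantifier-free $\pi'$ over the same letters such that $\pi\leftrightarrow\pi'$ is a tree tautology. Axiom T proves $\mo\kappa(\pi\leftrightarrow\pi')$, and the axioms $\neg$ and $\wedge$ turn this into $\mo\kappa\pi\leftrightarrow\mo\kappa\pi'$. The constraints of $\kappa$ and the state formulas in the letters are reducible by induction. Lemma~\ref{lem:red} completes the proof.
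\end{proof}

\section{Conclusion}

This paper extended the reduction and relative completeness of \dGLt from the power of coalitions among three players to all MSO properties of turn-based $n$-player hybrid games with perfect information. Reasoning about equilibria in pure history-dependent strategies needs no stronger oracle than reasoning about zero-sum games, although stating such properties in \dGL can take non-elementarily more space. For positional strategies the corresponding statements are false.

It remains to find small translations and convenient derived rules for particular solution concepts. Randomized strategies and real-valued payoffs are further directions.

\begin{thebibliography}{99}\small
\bibitem{AP25} N. Abou El Wafa and A. Platzer. Differential equations as fixpoints and games. arXiv:2504.03495. See also: First-order game logic and modal $\mu$-calculus, arXiv:2201.10012.
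\bibitem{B03} D. Berwanger. Game logic is strong enough for parity games. \emph{Studia Logica} 75, 2003.
\bibitem{Br98} J. Bradfield. The modal mu-calculus alternation hierarchy is strict. \emph{Theor. Comput. Sci.} 195, 1998.
\bibitem{BP25} J. Butte and A. Platzer. Semi-competitive differential game logic. \emph{TABLEAUX}, 2025. arXiv:2505.14688.
\bibitem{BP26} J. Butte and A. Platzer. Three-player differential game logic. arXiv:2607.22359, 2026.
\bibitem{CFVZ20} F. Carreiro, A. Facchini, Y. Venema and F. Zanasi. The power of the weak. \emph{ACM Trans. Comput. Log.} 21, 2020. Cited from arXiv:1809.03896.
\bibitem{CHP10} K. Chatterjee, T. Henzinger and N. Piterman. Strategy logic. \emph{Inf. Comput.} 208, 2010.
\bibitem{DGKS07} A. Dawar, M. Grohe, S. Kreutzer and N. Schweikardt. Model theory makes formulas large. \emph{ICALP}, 2007.
\bibitem{EJ91} E. A. Emerson and C. Jutla. Tree automata, mu-calculus and determinacy. \emph{FOCS}, 1991.
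\bibitem{FG06} J. Flum and M. Grohe. \emph{Parameterized Complexity Theory}, Chapter 10. Springer, 2006.
\bibitem{JL01} D. Janin and G. Lenzi. Relating levels of the mu-calculus hierarchy and levels of the monadic hierarchy. \emph{LICS}, 2001.
\bibitem{KSV02} O. Kupferman, U. Sattler and M. Vardi. The complexity of the graded $\mu$-calculus. \emph{CADE}, 2002.
\bibitem{LM14} F. Laroussinie and N. Markey. Quantified CTL: expressiveness and complexity. \emph{Log. Methods Comput. Sci.} 10, 2014.
\bibitem{LM15} F. Laroussinie and N. Markey. Augmenting ATL with strategy contexts. \emph{Inf. Comput.} 245, 2015.
\bibitem{MMPV14} F. Mogavero, A. Murano, G. Perelli and M. Vardi. Reasoning about strategies: on the model-checking problem. \emph{ACM Trans. Comput. Log.} 15, 2014.
\bibitem{P08} A. Platzer. Differential dynamic logic for hybrid systems. \emph{J. Autom. Reason.} 41, 2008.
\bibitem{P15} A. Platzer. Differential game logic. \emph{ACM Trans. Comput. Log.} 17, 2015. arXiv:1408.1980.
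\bibitem{W02} I. Walukiewicz. Monadic second-order logic on tree-like structures. \emph{Theor. Comput. Sci.} 275, 2002.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{The counting form of Walukiewicz's theorem}\label{app:count}

Fact~\ref{fact:mso} is often stated for parity automata with first-order transition formulas \cite[equation (7)]{CFVZ20}. For convenience, here is the passage to counting modalities. In normal form, a transition is a disjunction of conditions of the following kind: there are distinct children $v_1,\dots,v_k$ with $v_j\models\tau_j$, and all other children satisfy $\sigma$. The formulas $\tau_j$ and $\sigma$ are positive Boolean combinations of automaton states. Reading $\nx_0\psi$ as $\top$, this condition is equivalent to
\[
\bigwedge_{J\subseteq\{1,\dots,k\}}\Bigl(\nx_{|J|}\bigvee_{j\in J}\tau_j\ \wedge\ \neg\nx_{|J|+1}\neg\bigl(\sigma\vee\bigvee_{j\notin J}\tau_j\bigr)\Bigr).
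\]
By Hall's theorem, the first conjuncts say that some matching of indices to suitable children covers all indices. The second conjuncts say that some such matching covers all children violating $\sigma$. By the Mendelsohn--Dulmage theorem, one matching then covers both sets. The displayed formula is positive in the states, so the usual translation of parity automata into fixpoint formulas applies.

\subsection{Proof of Lemma~\ref{lem:adequacy}}

Say that $c$ \emph{forces} $Z\subseteq\s$ in $T(\alpha,\omega)$ if it has a strategy all of whose plays from the root end in some $(\eps,\nu)$ with $\nu\in Z$ or are blamed on a player outside $c$. First, $\omega\in\varsigma_{\alpha^{-c}}(Z)$ implies that $c$ forces $Z$. This is shown by induction on $\alpha$. Note that the part of $T(\alpha\cdot\kappa,\omega)$ up to the first occurrence of $\kappa$ is a copy of $T(\alpha,\omega)$, and a play that never reaches $\kappa$ is blamed on the same player in both trees.

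For assignments, tests and differential equations, the claim is the definition of $\varsigma$. For $\alpha\cup_i\beta$ with $i\in c$, choose a branch whose winning region contains $\omega$. If $i\notin c$, both winning regions contain $\omega$. For $\alpha;\beta$, first force $\varsigma_{\beta^{-c}}(Z)$ and then force $Z$.

For $\alpha^{*i}$ with $i\in c$, the winning region is the union of the stages $Y_\xi=Z\cup\varsigma_{\alpha^{-c}}(\bigcup_{\eta<\xi}Y_\eta)$ over all ordinals $\xi$. Stop if the state is in $Z$. Otherwise play one round that forces an earlier stage. Only finitely many rounds occur, so every play either stops in $Z$ or is blamed on an outsider within one round. For $i\notin c$, the winning region $Y$ satisfies $Y=Z\cap\varsigma_{\alpha^{-c}}(Y)$. Force $Y$ in every round. A play then stops in $Z$, is blamed on an outsider within one round, or has infinitely many rounds and is blamed on $i$.

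For the converse, induction on $\alpha$ gives
\[
\varsigma_{\alpha^{-(N\setminus c)}}(\s\setminus Z)=\s\setminus\varsigma_{\alpha^{-c}}(Z),
\]
since complementing $c$ dualizes every construct. So if $\omega\notin\varsigma_{\alpha^{-c}}(Z)$, then $N\setminus c$ forces $\s\setminus Z$. A strategy of $c$ and a strategy of $N\setminus c$ have a common play, which cannot meet both winning conditions. Hence $c$ does not force $Z$. \qed

\subsection{Proof of Lemma~\ref{lem:parity}}

Let $E(z,y)$ define the edges, $O(z)$ the vertices of Even, and $\Omega_{\le j}(z)$ the vertices of priority at most $j$. Define games for the players 1 and 2:
\begin{align*}
\mathit{move}_i&=(y:=*_i;\ ?_iE(z,y);\ z:=y),\\
\mathit{turn}&=(?_1O(z);\mathit{move}_1)\cup_1(?_1\neg O(z);\mathit{move}_2),\\
\beta_{-1}&=\ ?_1\top,\qquad
\beta_j=(?_i\Omega_{\le j}(z);\ \mathit{turn};\ \beta_{j-1})^{*i};\ ?_i\neg\Omega_{\le j}(z).
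\end{align*}
In $\beta_j$, take $i=1$ for odd $j$ and $i=2$ for even $j$. The required formula is $\an{\beta_d^{-\{1\}}}\bot$. By Lemma~\ref{lem:adequacy}, it says that player 1 can ensure that the play is blamed on player 2.

At each loop and at the choice in $\mathit{turn}$, exactly one option avoids a failed test of the player who chooses. The final test of $\beta_d$ always fails. So the only real decisions are the choices of edges, and a player who has no edge is blamed. Every round of a loop contains a turn, so infinite plays correspond to infinite plays of the parity game.

Suppose that the outermost loop repeated forever is that of $\beta_j$. From some point on, each turn is preceded by a test $\Omega_{\le j'}$ with $j'\le j$, so all priorities are at most $j$. Each further round of this loop begins just after $\beta_{j-1}$ has ended, hence at a priority of at least $j$. Thus $j$ is the largest priority seen infinitely often. The play is blamed on player 2 exactly if $j$ is even. Winning strategies therefore transfer in both directions. \qed

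\subsection{A universal evaluation game}

Both lower bounds use one game that evaluates all \dGL formulas. Fix a G\"odel numbering $\#P$. Call a state \emph{finite} if all but finitely many variables are $0$. Finite states suffice to determine validity. Let $\omega_P$ be the state in which $x$ has the value $\#P$ and all other variables are $0$.

The usual coding conventions apply. Binary expansions interpret second-order arithmetic in $(\R,+,\cdot,\N)$. In this structure, finite and infinite sequences of reals are definably coded by single reals. So are continuous functions, through their values at rationals. An interpretation $I$ of the predicate symbols is coded by a set of reals.

\begin{lemma}\label{lem:univ}
For each interpretation $I$ there is a parity game $U_I$ on $\R$ with priorities in $\N$, and a vertex $u(P,\omega)$ for each \dGL formula $P$ and finite state $\omega$, with the following properties.
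\begin{enumerate}
\item If $P$ contains $\ell$ loops, then all priorities reachable from $u(P,\omega)$ are at most $2\ell+1$. Even wins from this vertex if and only if $\omega\models P$ under $I$.
\item The edges, owners and priorities, and the map $u$, are first-order definable in $(\R,+,\cdot,\N,I)$ by formulas that do not depend on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the transition system whose vertices are the finite states and the triples $(\omega,\,x'=f(x),\,r)$ for which the solution $\varphi$ from $\omega$ exists on $[0,r]$. Atomic \dGL formulas serve as propositions. There are actions $x:=e$ and $x:=*$ between states. An action $x'=f(x)$ leads from $\omega$ to each of its triples for this equation. From a triple, the action $\mathit{during}$ leads to every $\varphi(t)$ with $0\le t\le r$, and the action $\mathit{final}$ leads to $\varphi(r)$.

Translate $P$ into the modal $\mu$-calculus over this system by applying the following clauses recursively, with $Y$ fresh:
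\begin{gather*}
\exists x\,\psi\mapsto\an{x:=*}\psi,\qquad
\an{x'=f(x)\,\&\,Q}\psi\mapsto\an{x'=f(x)}([\mathit{during}]Q\wedge\an{\mathit{final}}\psi),\\
\an{?Q}\psi\mapsto Q\wedge\psi,\qquad
\an{\gamma\cup\delta}\psi\mapsto\an\gamma\psi\vee\an\delta\psi,\qquad
\an{\gamma;\delta}\psi\mapsto\an\gamma\an\delta\psi,\\
\an{\gamma^d}\psi\mapsto\neg\an\gamma\neg\psi,\qquad
\an{\gamma^*}\psi\mapsto\mu Y.(\psi\vee\an\gamma Y).
\end{gather*}
These clauses restate the semantics of \dGL. By induction, the translation of $\an\gamma$ increases the maximal number of fixpoint operators on a branch by at most the number of loops in $\gamma$, including those in its constraints. So each branch of the translation of $P$ has at most $\ell$ fixpoint operators.

Pass to negation normal form, and let $U_I$ be the disjoint union of the evaluation games for all $P$. Fact~\ref{fact:eval} gives the first property. Each vertex consists of finite syntactic data and finitely many reals, so it is coded by one real. The definition of the game uses only computable operations on syntax, evaluation of polynomials, membership in $I$, and the existence of a continuous function solving a given polynomial differential equation. All of these are definable under the coding conventions above, which gives the second property.
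\end{proof}

\subsection{Proof of Theorem~\ref{thm:succ}}

Let $U$ be the game of Lemma~\ref{lem:univ} for the interpretation in which all predicates are empty. The formula $\an{(x:=x-1)^*}\,x=0$ defines $\N$. Hence there are \dGL formulas without predicate symbols for the owners of $U$, for its edges $E(z,y)$, for the even numbers, and for the following relations:
\begin{itemize}
\item $\Omega(z,m)$: vertex $z$ has priority $m$;
\item $\mathrm{Init}(x,z)$: $x=\#P$ and $z=u(P,\omega_P)$ for some $P$;
\item $\mathrm{Bit}(y,m)$: $y,m\in\N$ and $2^y$ occurs in the binary expansion of $m$.
\end{itemize}
Consider the following fixed games, in which all indices are $1$:
\begin{align*}
\mathit{step}&=(y:=*;\ ?E(z,y);\ z:=y),\\
\mathit{tag}&=\bigl(m:=*;\ ?\Omega(z,m);\ (y:=*;\ ?\mathrm{Bit}(y,m);\ m:=y)^*;\ ?\bot\bigr),\\
\upsilon&=\bigl(z:=*;\ ?\mathrm{Init}(x,z);\ (\mathit{step}\cup\mathit{tag})^*\bigr).
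\end{align*}

\emph{The game tree.} In $T(\upsilon,\omega_P)$, call a node a \emph{head} if its continuation begins with the outer loop, and a \emph{number node} if it begins with the inner loop. The test $?\bot$ ensures that no head lies below a number node. The \emph{successors} of a head are the nearest heads strictly below it. Mapping each head to its value of $z$ is a bisimulation from this successor structure into $U$. It sends the topmost heads to $u(P,\omega_P)$.

The \emph{value} of a number node is its value of $m$. The \emph{tags} of a head are the number nodes below it with no head or number node strictly in between. Every head has a tag, and the value of each tag is the priority of the head. For a number node $a$, write $g\prec a$ if $g$ is a nearest number node strictly below $a$. The values of the nodes $g\prec a$ are exactly the positions of the ones in the binary expansion of the value of $a$, possibly with repetitions. Heads, number nodes, successors, tags and $\prec$ have fixed MSO definitions.

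\emph{Comparing priorities.} Following \cite{FG06,DGKS07}, put $\mathrm{eq}_0=\top$, $\mathrm{lt}_0=\bot$, and
\begin{align*}
\mathrm{eq}_{k+1}(a,b)={}&\bigl((\exists g\ g\prec a)\leftrightarrow(\exists h\ h\prec b)\bigr)\ \wedge\ \forall g{\prec}a\ \exists h{\prec}b\ \forall h'{\prec}b\ \exists g'{\prec}a\\
&\quad\forall v\,\forall w\,\bigl(((v=g\wedge w=h)\vee(v=g'\wedge w=h'))\to\mathrm{eq}_k(v,w)\bigr),\\
\mathrm{lt}_{k+1}(a,b)={}&\exists h{\prec}b\ \forall g{\prec}a\ \bigl(\neg\mathrm{eq}_k(g,h)\wedge(\mathrm{lt}_k(h,g)\to\exists h'{\prec}b\ \mathrm{eq}_k(g,h'))\bigr).
\end{align*}
The first formula says that the two values have the same bits. The second says that some bit of $b$ is missing from $a$, while all higher bits of $a$ belong to $b$. The bit positions of a number below $\tow(k+1)$ are below $\tow(k)$. By induction, $\mathrm{eq}_k$ and $\mathrm{lt}_k$ therefore define equality and strict order on values below $\tow(k)$. Each formula contains its own predecessor only once. So their sizes are $O(k)$ and $O(k^2)$.

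\emph{Winning.} Let $\mathrm{Win}_k$ say that there is a set $S$ of heads with these properties:
\begin{enumerate}
\item $S$ contains a topmost head.
\item $S$ contains some successor of each of its members owned by Even in $U$, and all successors of each of its members owned by Odd.
\item For every infinite chain $B\subseteq S$ of consecutive successors, some member of $B$ has a tag $a$ of even value such that cofinally many members have a tag $b$ with $\mathrm{eq}_k(a,b)$, and from some member on none has a tag $b$ with $\mathrm{lt}_k(a,b)$.
\end{enumerate}
Ownership and evenness are given by fixed letters. So $\mathrm{Win}_k$ is an MSO formula, and hence a game formula, of size $O(k^2)$. If all reachable priorities are below $\tow(k)$, it says that Even has a winning strategy in the successor structure. By bisimulation, this means that Even wins $U$ from $u(P,\omega_P)$.

\emph{Diagonalization.} Put $D_k=\neg\mo\upsilon\mathrm{Win}_k$. Let $P$ be a \dGL formula with $\ell$ loops, where $2\ell+1<\tow(k)$. By Lemma~\ref{lem:univ}, under the empty interpretation $\omega_P\models D_k$ holds exactly if $\omega_P\not\models P$. So $P$ is not equivalent to $D_k$. \qed

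\subsection{Proof of Theorem~\ref{thm:pos}}

Consider the following game, in which all omitted indices are $1$:
\[
\theta=\bigl(a:=*;\ b:=*;\ (u:=a\cup u:=b\cup u:=a+b\cup u:=ab);\ a:=0;\ b:=0;\ (w:=0\cup_2w:=1)\bigr).
\]
In $T(\theta,\omega)$, call the nodes at the final choice \emph{value nodes}. Every real occurs as the value of $u$ at a value node. Two value nodes have the same position exactly if they agree on $u$. The positional strategies of player 2 therefore correspond to the subsets of $\R$, by taking the values of $u$ at which $w:=1$ is chosen.

Represent reals by value nodes and sets of reals by positional strategies. Membership means that the strategy chooses $w:=1$. Two value nodes represent the same real exactly if all positional strategies make the same choice at both. The equation $r_1+r_2=r_3$ holds exactly if some node at the four-way choice has value nodes representing $r_1$, $r_2$ and $r_3$ in its first three branches. Multiplication uses the fourth branch in place of the third. The branches are identified by letters $\at(\lambda)$. A free real variable $x$ is represented by any value node satisfying $\st{u=x}$. Thus every MSO formula $\varphi(x)$ over $(\R,+,\cdot)$ has a computable equivalent $\mo\theta\pi_\varphi$ in $\dSL^{\mathrm{pos}}$.

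In MSO over $(\R,+,\cdot)$, the set $\N$ is definable. Interpretations $I$ and strategies in $U_I$ are coded by sets of reals, and plays are coded by reals. By Lemma~\ref{lem:univ}, the following sets of codes of \dGL formulas are therefore MSO-definable:
\[
\Delta=\{\#P\mid\omega_P\not\models P\text{ under the empty interpretation}\},\qquad V=\{\#P\mid P\text{ is valid}\}.
\]
If $\varphi(x)$ defines $\Delta$, then $\mo\theta\pi_\varphi$ differs from each \dGL formula $P$ in the state $\omega_P$. This proves the first statement.

For a calculus as in the second statement, the set of provable formulas is recursively enumerable relative to $V$. It is thus MSO-definable over $(\R,+,\cdot)$. If the calculus proved all valid formulas $\mo\theta\pi_\varphi$, then by soundness an MSO sentence $\varphi$ would be true exactly if $\mo\theta\pi_\varphi$ were provable. The MSO theory of $(\R,+,\cdot)$ would then define its own truth, contradicting Tarski's undefinability theorem. \qed

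\subsection{Proof of Theorem~\ref{thm:sound}}

The \dGL calculus is sound by Fact~\ref{fact:dgl}. Propositional reasoning and generalization preserve validity. The rules M are sound because $\varsigma_\gamma$ and existential quantification are monotone. Axiom T is valid because a game tree is a labeled tree. The axioms st, at, $\neg$ and $\wedge$ restate the semantics at the root.

By \eqref{eq:local}, $\mo\kappa\nx_k\pi$ holds in $\omega$ exactly if at least $k$ moves from $(\kappa,\omega)$ lead to positions $(\lambda,\nu)$ with $\nu\models\mo\lambda\pi$. Each step axiom states this condition for one row of Table~\ref{tab:moves}. For a differential equation, distinct moves are distinct durations.

Every node of $T(\kappa,\omega)$ has a position $(\lambda,\nu)$ with $\lambda\in K$, and it satisfies $\widehat R$ exactly if $\nu\models R_\lambda$. By \eqref{eq:local}, the formulas $\widehat M$ and $\mu X.\pi$ hold at the same nodes. So axiom $\mu$ is the fixpoint equation. If the premises of FP are valid, then by \eqref{eq:local} every node satisfying $\pi[\widehat R/X]$ satisfies $\widehat R$. The nodes satisfying $\widehat R$ thus form a pre-fixpoint and include the least fixpoint. At the root, this is the conclusion of FP.

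For US, let $P$ be valid and fix an interpretation $I$. Let $I'$ differ from $I$ only by interpreting $p$ as the set of values of $\bar x$ at which $Q$ holds under $I$. This is well defined because $\bar x$ includes all variables of $Q$. Then $p(\bar x)$ under $I'$ and $Q$ under $I$ hold in the same states. Since $p$ occurs in no game of $P$, neither the substitution nor the change of interpretation affects the moves or the letters $\at(\lambda)$. By induction, $P$ under $I'$ and $P[Q/p(\bar x)]$ under $I$ hold in the same states. Hence the conclusion is valid. \qed

\end{document}
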